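# Data-space posterior sampling for Bayesian linear inverse problems with nonsmooth noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-space Krylov methods for Bayesian linear inverse problems rely on Gaussian noise. We keep the Gaussian prior and allow independent noise components whose negative log-densities are convex and Lipschitz but possibly nonsmooth, as for Laplace noise. Let $\mu_1\ge\mu_2\ge\cdots$ be the data-informed eigenvalues. Let $N$ bound the number $m$ of observations, $\mu_1$, the expected size of the data and the inverse accuracy. For every $\theta>0$ and every rank $k$, we sample the posterior using $C_\theta[k\log N+N^\theta(1+\mu_{k+1})]$ products with the forward matrix and its transpose. The true parameter is arbitrary, and the total variation error is averaged over the noise. This averaging is necessary: for worst-case data, every algorithm needs order $m^{1/3}$ products even when $\mu_1\le1$. The main tool is a structure theorem for the data-space matrix. With independent random noise precisions that are small on average, this matrix is spectrally equivalent to a block diagonal matrix with blocks of bounded size, and the blocks can be learned from few products.

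## 1 Introduction

Measurements in imaging and geoscience often contain outliers, which are commonly handled by replacing the least-squares misfit with an $\ell_1$, Huber or quantile misfit. We consider the linear model
$$
y=Gx^\dagger+\eta,\qquad G\in\mathbb R^{m\times n}.\tag{1.1}
$$
The noise components $\eta_i$ are independent, with densities proportional to $e^{-\phi_i}$, where $\phi_i$ is convex and $\gamma_i^{-1}$-Lipschitz. The true parameter $x^\dagger$ is any fixed vector, or any random vector independent of $\eta$. Under the prior $\mathcal N(0,\lambda^{-1}\Sigma)$, with $\lambda$ given, the posterior is
$$
\pi(x\mid y)\propto\exp\Big(-\frac\lambda2\|x\|_{\Sigma^{-1}}^2-\sum_{i=1}^m\phi_i\big(y_i-(Gx)_i\big)\Big).\tag{1.2}
$$
We call a product with $G$ or $G^\top$ a *solve*, and measure cost by the number of solves. Other operations, including drawing from the prior, are not counted. Arithmetic is exact.

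For Gaussian noise, the posterior differs appreciably from the prior only on a likelihood-informed subspace [13, 25], and Golub–Kahan methods approximate it from solves alone [12]. Li [20] formulated this approximation in the data space, in terms of $M=G\Sigma G^\top$ and the noise covariance, and proposed combining that viewpoint with sampling as a direction for further work. Gaussian posterior draws can also be computed in the data space [4, 6]. In our setting we put $\Gamma=\operatorname{diag}(\gamma_i^2)$ and let $\mu_1\ge\mu_2\ge\cdots$ be the generalized eigenvalues of $(\lambda^{-1}M,\Gamma)$, continued by zeros. With Gaussian noise and bounded $\mu_1$, a Krylov method needs only logarithmically many solves, however many directions the data inform.

To our knowledge, no comparable bound is known for nonsmooth noise. Dimension reduction for general likelihoods [27] has to retain the informed directions. Samplers for Lipschitz potentials [15] need $\widetilde O(1+m\mu_1)$ evaluations of (1.2). Recent high-accuracy samplers depend on small powers of the dimension [7], or even subpolynomially on it [23], but these bounds assume a bounded Hessian. Composite samplers [19, 21] allow a nonsmooth term if it comes with a sampling oracle, whereas here that term contains $G$. Gaussian scale mixtures [1] lead to classical data augmentation samplers [11, 24], and mixing bounds for related models appear in [2, 18]. Each step of such a sampler requires a linear system with heavy-tailed weights to be solved.

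We show that the dependence on $m$ becomes subpolynomial once the randomness of the data is used. In the sense of smoothed analysis [26], the noise itself makes the problem easy. The contributions are as follows.

- **Sampling (Theorem 4.3).** For every $\theta>0$ and $k\ge0$, the posterior (1.2) can be sampled with expected total variation error $\varepsilon$ using $C_\theta[k\log N+N^\theta(1+\mu_{k+1})]$ solves. Here $N$ bounds $m$, $\mu_1$, $1/\varepsilon$ and $\mathbb E\|y\|_{\Gamma^{-1}}$, and the expectation is over the data. The bound does not depend on $n$. It requires no warm start and no incoherence of $G$.
- **Structure of the data-space matrix (Theorem 3.3 and Proposition 3.4).** If the noise precisions are dominated by independent variables of small mean, then the data-space matrix has a block diagonal preconditioner with blocks of bounded size. It can be computed from few solves.
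- **Necessity of averaging (Theorem 5.1).** For Laplace noise, $\mu_1\le1$ and $y=0$, every randomized algorithm needs order $m^{1/3}$ solves. No sampler that is accurate for all data can therefore match Theorem 4.3.

Several ingredients come from earlier work. We use the proximal sampler [9, 19] and the fact that a posterior draw reveals little about any single datum [22, 29]. The decoupling in Section 3 follows the analysis of random subdictionaries [28]. The lower bound adapts the Wishart argument of [5, 10].

Section 2 develops a conditionally Gaussian form of the posterior and controls its weights. Section 3 constructs the preconditioner. Section 4 presents and analyzes the sampler, Section 5 proves the lower bound, and Section 6 concludes. Three technical lemmas are proved in Appendix A.

## 2 Conditionally Gaussian structure of the posterior

After whitening, the prior is $\mathcal N(0,I)$, each $\phi_i$ is 1-Lipschitz, and the forward matrix is $K=\lambda^{-1/2}\Gamma^{-1/2}G\Sigma^{1/2}$. Its squared singular values are the $\mu_j$. We write $v=y-Kx$ for the residual and fix an integer
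$$
N\ge\max\{2,\ m,\ \mu_1,\ 1/\varepsilon,\ \mathbb E\|y\|\}.
$$
Constants $C$ may depend on fixed exponents, such as $\theta$, but not on the problem. We may enlarge $N$, so we assume it exceeds any threshold depending only on those exponents.

We use the following standard facts. If $\nu$ is $h^{-1}$-strongly log-concave, then so are its marginals, by Prékopa's theorem. The Talagrand and logarithmic Sobolev inequalities [3] give
$$
W_2^2(\rho,\nu)\le2h\,D_{\rm KL}(\rho\|\nu)\le h^2\,\mathbb E_\rho\|\nabla\log(\rho/\nu)\|^2.\tag{2.1}
$$
Gaussian noise contracts the divergence [9]:
$$
D_{\rm KL}\big(\rho*\mathcal N(0,tI)\,\|\,\nu*\mathcal N(0,tI)\big)\le(1+t/h)^{-1}D_{\rm KL}(\rho\|\nu).\tag{2.2}
$$

The first lemma puts all admissible misfits in a common form. Let $r=N^{-4}$.

**Lemma 2.1.** *There are finite sums*
$$
\tilde\phi_i(v_i)=c_iv_i+\sum_jb_{ij}s_{ij},\qquad s_{ij}=\sqrt{(v_i-a_{ij})^2+r^2},\tag{2.3}
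$$
*with $b_{ij}>0$, $|c_i|+\sum_jb_{ij}\le1$ and $|a_{ij}|\le N^5$, such that replacing the $\phi_i$ by the $\tilde\phi_i$ changes the posterior by at most $CN^{-2}$ in expected total variation.*

In Sections 2–4 the posterior is formed with $\Phi(x)=\sum_i\tilde\phi_i(v_i)$, while the data keep their original law. The function $\Phi$ is convex and $N$-Lipschitz.

For $b,s>0$ we have $e^{-bs}=\int_0^\infty e^{-\omega s^2/2}p_b(\omega)\,d\omega$, where $p_b(\omega)=b(2\pi\omega^3)^{-1/2}e^{-b^2/(2\omega)}$. Given $(x,y)$, introduce independent latent variables $\omega_{ij}$ with the inverse Gaussian densities
$$
\exp\big(b_{ij}s_{ij}-\tfrac12\omega_{ij}s_{ij}^2\big)\,p_{b_{ij}}(\omega_{ij}).\tag{2.4}
$$
The *weights* and their conditional means are
$$
w_i=\sum_j\omega_{ij},\qquad \bar w_i=\mathbb E[w_i\mid x,y]=\sum_j\frac{b_{ij}}{s_{ij}}\le\frac1r .
$$
Note that $\tilde\phi_i''(v_i)\le\bar w_i$. Multiplying $e^{-\Phi}$ by the densities (2.4) gives $e^{-H}\prod p_{b_{ij}}(\omega_{ij})$, where
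$$
H=\sum_i\Big(c_iv_i+\frac12\sum_j\omega_{ij}s_{ij}^2\Big)\tag{2.5}
$$
is a convex quadratic function of $(x,y)$.

Fix a subspace $\mathcal V\subset\mathbb R^n$, chosen independently of the data, on which $K$ is known explicitly. It will be a dominant data-informed subspace. Let $Q$ be the orthogonal projector onto $\mathcal V^\perp$, and write $x=x_{\mathcal V}+x_\perp$. Set $F=KQ$, denote its rows by $f_i^\top$, and let $\kappa\in[1,4N]$ satisfy $\|F\|^2\le\kappa$. For $0<h\le1$ and $z\in\mathcal V^\perp$, define the *localized posterior*
$$
\pi_{h,z}(x)\propto\exp\Big(-\frac12\|x_{\mathcal V}\|^2-\frac1{2h}\|x_\perp-z\|^2-\Phi(x)\Big).
$$
The posterior itself is $\pi_{1,0}$. With $D_w=\operatorname{diag}(w)$, the relevant data-space matrix is
$$
S(w)=I+D_w^{1/2}FF^\top D_w^{1/2}.
$$

**Proposition 2.2.** *Under $\pi_{h,z}$ extended by (2.4), the law of $x_\perp$ given $(x_{\mathcal V},\omega)$ is that of*
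$$
x_0+hF^\top D_w^{1/2}S(hw)^{-1}g,\qquad g=D_w^{1/2}(d-Fx_0)+\xi.\tag{2.6}
$$
*Here $x_0\sim\mathcal N(z+hF^\top c,hQ)$ and $\xi\sim\mathcal N(0,I_m)$ are independent, and $d_i=y_i-(Kx_{\mathcal V})_i-\sum_j\omega_{ij}a_{ij}/w_i$. An empty sum is zero.*

*Proof.* The linear part of (2.5) shifts the mean $z$ by $hF^\top c$. Up to a constant, the remainder is $\frac12\|D_w^{1/2}(d-Fx_\perp)\|^2$. The conditional law is thus a linear Gaussian posterior. The vector (2.6) is Gaussian and has the mean and covariance of that posterior, as given by the data-space formulas [20, Section 2]. ∎

A weight is large when a residual is close to a kink of the misfit. We must rule out that a sampler drives many residuals to their kinks. Call a *history* a finite sequence of draws, on a deterministic schedule, each of one of the following types:

- (a) a draw whose law, given the preceding draws, does not depend on $(x^\dagger,y)$;
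- (b) an exact draw from $\pi_{h,z}$, where $z$ is determined by preceding draws;
- (c) a draw of $\omega$ from (2.4), at a previously drawn point $x$;
- (d) an exact draw of $x_\perp$ as in Proposition 2.2, made at most once for each $\omega$.

**Theorem 2.3 (Domination by independent weights).** *Fix $\alpha\ge1$. Consider a history with at most $J_1$ draws of type (b) and at most $J_2$ of type (c), where $1\le J_2\le N$. Let $u$ be either the vector $w$ of its last latent draw, or the vector $\bar w$ at one of its points. On an enlarged probability space there are independent $w_1^*,\dots,w_m^*\ge0$ such that*
$$
\mathbb P(u_i\le w_i^*\text{ for all }i)\ge1-N^{-\alpha},\qquad \mathbb Ew_i^*\le CJ_2(J_1+J_2)\log^4N .
$$

*Proof.* Condition on $x^\dagger$, on all data except $y_i$, and on an initial part of the history. Let $\Omega_i$ be the sum of the weights $w_i$ drawn so far. The conditional density $p$ of $y_i$ is proportional to the noise density times the densities of the draws. As functions of $y_i$, their logarithms behave as follows.

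- The noise contributes a 1-Lipschitz function.
- Type (b) contributes a 2-Lipschitz function, since both $\Phi$ and the logarithm of the normalizing constant are 1-Lipschitz in $y_i$.
- Type (c) contributes a 1-Lipschitz function plus a quadratic with second derivative $-w_i$.
- Type (d) contributes a quadratic with second derivative at least $-w_i$, since its normalizing constant is log-concave in $y$.

With $\Lambda=1+2J_1+J_2$, it follows that
$$
\tfrac12\big(p(t+s)+p(t-s)\big)\ge\sqrt{p(t+s)p(t-s)}\ge p(t)\,e^{-\Lambda|s|-\Omega_is^2}.
$$
Integrating over $|s|\le(\Lambda+\sqrt{\Omega_i})^{-1}$ yields $p\le2(\Lambda+\sqrt{\Omega_i})$.

If $x$ has already been drawn, the same bound holds for the conditional density of $v_i$. A variable $X$ whose density is at most $A\ge1$ satisfies $\mathbb E(X^2+r^2)^{-1/2}\le CA\log N$. Hence the next weight $w_i$, and likewise $\bar w_i$, has conditional mean at most
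$$
A_i=C(\Lambda+\sqrt{\Omega_i})\log N.\tag{2.7}
$$

Now reveal each latent draw one index at a time. Latent variables with other indices contribute no factor depending on $y_i$, and $\bar w_j$ does not depend on $y_i$ for $j\ne i$. Thus (2.7) remains valid given everything revealed so far, after averaging out the other data. If $u=\bar w$, reveal its entries in the same way as a final stage. There are at most $J=J_2+1$ stages.

Let $U_{it}$ be the randomized conditional upper-tail probability of the variable revealed for index $i$ at stage $t$. Each $U_{it}$ is uniform on $(0,1)$ given its past, so all of them are independent. By Markov's inequality, the revealed variable is at most $A_i/U_{it}$. Define $\Omega^*_{i0}=0$ and
$$
\Omega^*_{it}=\Omega^*_{i,t-1}+\frac{C\big(\Lambda+\sqrt{\Omega^*_{i,t-1}}\big)\log N}{\max\{U_{it},N^{-\alpha-3}\}}.
$$
Let $w_i^*$ be the final value. These variables are independent across $i$. With probability at least $1-N^{-\alpha}$, no $U_{it}$ is below $N^{-\alpha-3}$, and then induction gives $u_i\le w_i^*$.

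Finally, Jensen's inequality gives $\mathbb Ew_i^*\le CJ\big(\Lambda+\sqrt{\mathbb Ew_i^*}\big)\log^2N$. Solving this inequality proves the bound on the mean. ∎

## 3 Block structure of the data-space matrix

The weights are heavy-tailed, so the condition number of $S(w)$ can be polynomial in $m$. Diagonal scaling does not remove the problem. Suppose the rows of $F$ are unit vectors that come in equal pairs, and $\mathbb P(w_i>t)$ is of order $1/t$. Then some pair typically has both weights of order $\sqrt m$. We show that such dependencies occur only within small groups.

In this section $F$ is any fixed matrix with $m\le N$ rows. Fix $\beta\in(0,1)$ and put $\tau=N^{-\beta}$. Let $w_i^*\ge0$ be independent, with
$$
\sum_i\mathbb E[w_i^*]\,f_if_i^\top\preceq\tau^4I.\tag{3.1}
$$

### 3.1 Clusters of observations

Write $A=D_{w^*}^{1/2}F$ and $S=I+AA^\top$. For an index set $T$, let $A_T$ consist of the corresponding rows of $A$, and define
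$$
U_T=S_{TT}^{-1/2}A_T,\qquad P_T=U_T^\top U_T .
$$
Then $0\preceq P_T\preceq I$, $\operatorname{Tr}P_T\le|T|$ and $P_T\preceq\sum_{i\in T}w_i^*f_if_i^\top$. All these matrices act on the row space of $F$, whose dimension is at most $N$.

The canonical correlation of disjoint sets $T,T'$ is
$$
\varrho(T,T')=\|U_TU_{T'}^\top\|=\sup\frac{|u^\top Su'|}{\|u\|_S\|u'\|_S},
$$
where $u$ and $u'$ are supported in $T$ and $T'$. It increases with both sets, and
$$
\varrho(T,T')^2\le\operatorname{Tr}(P_TP_{T'})\le|T|\,\varrho(T,T')^2.
$$

Define *linked* sets recursively. Singletons are linked, and the union of two disjoint linked sets with $\varrho\ge\tau$ is linked. Let $\chi_T$ be the indicator that $T$ is linked. It depends only on the weights in $T$.

A set is linked if and only if each of its partitions into two or more parts has two parts with $\varrho\ge\tau$. For necessity, take a smallest set in its recursive construction that is split by the partition, and use monotonicity. For sufficiency, merge greedily, starting from singletons.

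This characterization shows that the union of two intersecting linked sets is linked. The maximal linked sets therefore form a partition $\mathcal P$, whose parts we call *clusters*. A cluster has correlation below $\tau$ with every linked set disjoint from it.

**Lemma 3.1.** *For fixed $j,\ell\ge1$,*
$$
\sum_{|T|=j}\mathbb E[\chi_TP_T]\preceq C\tau^4I,\qquad \mathbb P(\text{some cluster has more than }\ell\text{ elements})\le CN\tau^{2\ell}.
$$

*Proof.* Let $n_j$ be the supremum, over $i$ and the value of $w_i^*$, of the conditional expected number of linked $j$-sets containing $i$. Then $n_1=1$, and
$$
\sum_{|T|=j}\mathbb E[\chi_TP_T]\preceq\sum_i\mathbb E\Big[w_i^*\sum_{T\ni i,\,|T|=j}\chi_T\Big]f_if_i^\top\preceq n_j\tau^4I.\tag{3.2}
$$
For $j\ge2$, a linked $j$-set containing $i$ splits into linked sets $T_1\ni i$ and $T_2$ with $\operatorname{Tr}(P_{T_1}P_{T_2})\ge\tau^2$. Condition on the weights in $T_1$, and sum over $T_2$ using independence and (3.2). This gives
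$$
n_j\le\tau^2\sum_{l=1}^{j-1}l\,n_ln_{j-l}.
$$
By induction, $n_j\le C_j\tau^{2(j-1)}$, which proves the first assertion.

A linked set with more than $\ell$ elements contains a linked set of size in $(\ell,2\ell]$: pass repeatedly to the larger half of its construction. The expected number of such sets is at most $N\sum_{\ell<j\le2\ell}n_j$. ∎

For a random matrix $Y$, write $\|Y\|_{(p)}=(\mathbb E\|Y\|^p)^{1/p}$. We use the matrix Rosenthal inequality [8, Theorem A.1]. For independent positive semidefinite $Y_i$ of order at most $N$, and fixed $p\ge1$,
$$
\Big\|\sum_iY_i\Big\|_{(p)}\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log N\,\Big\|\max_i\|Y_i\|\Big\|_{L^p}.\tag{3.3}
$$
The next lemma extends it to sums over linked sets.

**Lemma 3.2.** *Fix $j$ and $p$. For $j$-sets $T$, let $Y_T\succeq0$ be matrices of a common order at most $N$. Suppose that $Y_T$ depends only on the weights in $T$, and that $\|Y_T\|\le R\chi_T$ for a constant $R$. Then*
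$$
\Big\|\sum_TY_T\Big\|_{(p)}\le C\Big(\Big\|\sum_T\mathbb EY_T\Big\|+R\log N\Big).
$$

For a symmetric matrix $S$, let $S_{\mathcal P}$ be its block diagonal part with respect to $\mathcal P$.

**Theorem 3.3 (Block structure).** *Assume (3.1) and fix $\alpha\ge1$. There is $\ell=\ell(\alpha,\beta)$ such that, for large $N$ and with probability at least $1-N^{-\alpha}$, every cluster has at most $\ell$ elements and*
$$
\tfrac12S(w)_{\mathcal P}\preceq S(w)\preceq\tfrac32S(w)_{\mathcal P}\qquad\text{whenever }0\le w_i\le w_i^*\text{ for all }i.\tag{3.4}
$$

*Proof.* Choose $\ell$ by Lemma 3.1, so that a larger cluster has probability at most $N^{-\alpha}/2$.

First take $w=w^*$. The matrix $O=S_{\mathcal P}^{-1/2}SS_{\mathcal P}^{-1/2}-I$ has zero diagonal blocks and off-diagonal blocks $U_TU_{T'}^\top$. Let $O_{jj'}$ retain the blocks with $|T|=j$ and $|T'|=j'$. We bound its moments for $j,j'\le\ell$.

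Color the indices red or blue by independent fair coins. Let $\widetilde O$ retain those blocks of $O_{jj'}$ for which $T$ is entirely red and $T'$ entirely blue. Then $O_{jj'}$ is $2^{j+j'}$ times the average of $\widetilde O$ over colorings. By Minkowski's inequality, we may fix the coloring.

Define
$$
X=\sum_{T'\text{ blue},\ |T'|=j'}\chi_{T'}P_{T'} .
$$
This matrix depends only on the blue weights, and Lemmas 3.1 and 3.2 give $\|X\|_{(p)}\le C\log N$. The sum includes every blue cluster of size $j'$, so
$$
\|\widetilde O\|^2\le\Big\|\sum_{T\text{ red cluster},\ |T|=j}X^{1/2}P_TX^{1/2}\Big\|.\tag{3.5}
$$

For every red $j$-set $T$, put
$$
r_T=\sum_{T'\text{ blue},\ |T'|=j'}\chi_{T'}\min\{\operatorname{Tr}(P_TP_{T'}),\,j\tau^2\}.
$$
Conditionally on the red weights, Lemmas 3.1 and 3.2 give $\|r_T\|_{L^p}\le C\tau^2\log N$ for every fixed $p$. By Markov's inequality and a union bound, $\max_Tr_T\le\tau$ outside an event whose probability is smaller than any fixed power of $1/N$. If $T$ is a cluster, none of the minima truncates, and so $\operatorname{Tr}(P_TX)=r_T$.

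Outside that event, the right side of (3.5) is therefore at most $\|\sum_TY_T\|$, where $T$ ranges over all red $j$-sets and
$$
Y_T=\chi_T\,\mathbf 1\{\operatorname{Tr}(P_TX)\le\tau\}\,X^{1/2}P_TX^{1/2}.
$$
Conditionally on the blue weights, Lemma 3.2 applies with $R=\tau$, and the mean of the sum has norm at most $C\tau^4\|X\|$. On the exceptional event we use $\|\widetilde O\|\le N$. Altogether,
$$
\|O_{jj'}\|_{(2p)}\le C\sqrt{\tau\log N}.
$$
Taking $p$ large shows that $\sum_{j,j'\le\ell}\|O_{jj'}\|\le1/2$ with probability at least $1-N^{-\alpha}/2$. This proves (3.4) for $w^*$.

For $w\le w^*$, let $E=\operatorname{diag}\big(\sqrt{w_i/w_i^*}\big)$, with $0/0=0$. Then
$$
S(w)=ES(w^*)E+(I-E^2),\qquad I-E^2\succeq0.\tag{3.6}
$$
The same identity holds for the block diagonal parts, so (3.4) follows. ∎

### 3.2 A matrix-free preconditioner

The clusters and the dominating weights are not available to an algorithm. They are not needed, because one solve produces a draw from $\mathcal N(0,S(w))$.

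**Algorithm 1** (Block preconditioner).

*Input:* weights $w$, products with $F$, and parameters $\tau,\ell$.

1. Draw $\lceil C\tau^{-2}\log N\rceil$ vectors $D_w^{1/2}F\xi+\xi'$, with independent standard Gaussian $\xi,\xi'$. Let $\widehat S$ be their empirical second-moment matrix.
2. Start from singletons. Merge two parts whenever their union has at most $\ell$ elements and their canonical correlation under $\widehat S$ is at least $2\tau$.
3. When no merge is possible, let $\widehat{\mathcal P}$ be the resulting partition.

*Output:* $B=\widehat S_{\widehat{\mathcal P}}$.

**Proposition 3.4.** *Under the assumptions of Theorem 3.3, let $w$ be any random weight vector. Then $\frac13B\preceq S(w)\preceq2B$ with probability at least $1-2N^{-\alpha}-\mathbb P(w\not\le w^*)$.*

*Proof.* Gaussian covariance concentration and a union bound give, with probability at least $1-N^{-\alpha}$,
$$
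(1-\tau/4)S(w)_{TT}\preceq\widehat S_{TT}\preceq(1+\tau/4)S(w)_{TT}\qquad\text{for all }|T|\le\ell.
$$
The correlations tested in step 2 are then within $\tau$ of those under $S(w)$. If $w\le w^*$, identity (3.6) shows that correlations under $S(w)$ are at most those under $S(w^*)$. Hence parts lying in different clusters are never merged.

At termination, any two parts within one cluster have correlation below $3\tau$ under $S(w)$. Thus $S(w)_{\mathcal P}$ lies between $(1-3\ell\tau)S(w)_{\widehat{\mathcal P}}$ and $(1+3\ell\tau)S(w)_{\widehat{\mathcal P}}$. Combining this with (3.4) proves the result for large $N$. ∎

With this preconditioner, $t$ conjugate gradient steps reduce the energy-norm error by a factor of at most $2^{1-t}$.

## 4 Recursive sampling of the Bayesian posterior

### 4.1 The sampler

Given $\theta>0$, set
$$
\beta=\min\{\theta,1\}/100,\qquad q=N^{8\beta},\qquad h_l=q^{-l}.
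$$
Let $L$ be the first index with $h_L\le N^{-20}$. It depends only on $\theta$. A level $l<L$ is *coarse* if $h_l\kappa>q^{-2}$, and *fine* otherwise. Put $T_l=\lceil20q\log N\rceil$ on coarse levels and $T_l=\lceil50\log N\rceil$ on fine levels.

**Algorithm 2** ($\operatorname{Sample}(l,z)$, targeting $\pi_{h_l,z}$).

1. Set $h=h_l$ and $h'=h/q$.
2. If $l=L$, draw $x_\perp\sim\mathcal N(z,hQ)$, draw $x_{\mathcal V}$ from its conditional law under $\pi_{h,z}$, and return $x$.
3. Draw $z_0\sim\mathcal N(z,(h-h')Q)$.
4. For $t=0,\dots,T_l-1$:
   - Set $x=\operatorname{Sample}(l+1,z_t)$.
   - On a fine level, draw $\omega$ from (2.4) and replace $x_\perp$ by (2.6). Solve the system by $\lceil C\log N\rceil$ conjugate gradient steps, preconditioned by Algorithm 1 applied to $hw$.
   - Draw $z_{t+1}\sim\mathcal N\big(z+(1-q^{-1})(x_\perp-z),\ h'(1-q^{-1})Q\big)$.
5. Return $\operatorname{Sample}(l+1,z_{T_l})$.

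Step 2 needs one solve. Once $Kx_\perp$ is known, the conditional law of $x_{\mathcal V}$ is an explicit log-concave density on $\mathcal V$.

The *ideal loop* is steps 3–5 with exact draws from $\pi_{h',z_t}$ in place of the recursive calls, and with exact linear algebra. Its draws are of the types (a)–(d) of Section 2.

To identify its invariant law, take $z'\sim\mathcal N(z,(h-h')Q)$, $x_\perp\mid z'\sim\mathcal N(z',h'Q)$ and an independent standard Gaussian $x_{\mathcal V}$. Reweight this joint law by $e^{-\Phi(x)}$. Then $x\sim\pi_{h,z}$ and $x\mid z'\sim\pi_{h',z'}$. The marginal of $z'$ is
$$
\nu(z')\propto\exp\Big(-\frac{\|z'-z\|^2}{2(h-h')}-\Psi(z')\Big),
$$
where $\Psi$ is convex by Prékopa's theorem and is $\sqrt{m\kappa}$-Lipschitz. On a coarse level, the ideal loop is the Gibbs sampler between $z'$ and $x_\perp$. On a fine level, it is the Gibbs sampler between $z'$ and $(x_{\mathcal V},\omega)$. Both preserve $\nu$. By (2.1), uniformly in $y$ and $z$,
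$$
D_{\rm KL}(\operatorname{law}(z_0)\|\nu)\le m\kappa/2\le2N^2.\tag{4.1}
$$

### 4.2 Accuracy and cost

On fine levels, convergence is governed by the averaged curvature
$$
\Theta(z')=\Big\|\sum_i\mathbb E_{\pi_{h',z'}}[\bar w_i]\,f_if_i^\top\Big\|.
$$

**Lemma 4.1.** *Let $\rho'$ be obtained from $\rho$ by one step of the ideal loop.*

*(a) On a coarse level, $D_{\rm KL}(\rho'\|\nu)\le(1-q^{-1})D_{\rm KL}(\rho\|\nu)$.*

*(b) On a fine level, if $h\Theta\le1/2$ holds $\rho$-almost surely, then $D_{\rm KL}(\rho'\|\nu)\le\frac12D_{\rm KL}(\rho\|\nu)$.*

*Proof.* (a) Drawing $x_\perp$ does not increase the divergence. The invariant law of $x_\perp$ is $h^{-1}$-strongly log-concave. Up to an affine map, the next draw adds Gaussian noise of variance $h/(q-1)$. Apply (2.2).

(b) Let $R_{z'}$ be the law of $(x_{\mathcal V},x_\perp-z',\omega)$ given $z'$. Its density is $e^{\Psi(z')-H}$ times a factor that does not depend on $z'$. In these variables, $H$ is quadratic in $z'$ with Hessian $F^\top D_wF$. Moreover, $\nabla\Psi(z')=\mathbb E_{R_{z'}}\nabla_{z'}H$. For $\Delta\in\mathcal V^\perp$, convexity of $\Psi$ gives
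$$
\begin{aligned}
D_{\rm KL}(R_{z'}\|R_{z'+\Delta})
&=\tfrac12\Delta^\top\mathbb E_{R_{z'}}[F^\top D_wF]\Delta-\big(\Psi(z'+\Delta)-\Psi(z')-\nabla\Psi(z')^\top\Delta\big)\\
&\le\tfrac12\Theta(z')\|\Delta\|^2.
\end{aligned}
$$
The next state is generated from $(x_{\mathcal V},\omega)$ alone. Couple $\rho$ and $\nu$ optimally in $W_2$. Convexity of the divergence, data processing and (2.1) give
$$
D_{\rm KL}(\rho'\|\nu)\le\frac{W_2^2(\rho,\nu)}{4h}\le\frac12D_{\rm KL}(\rho\|\nu).\qquad∎
$$

Individual weights are too heavy-tailed to bound $\Theta$ directly. However, averaging over the next level acts as a cutoff. Omitting zero rows of $F$, define
$$
Z=\Big\|\sum_i\min\Big\{\bar w_i,\frac1{\sqrt{h'}\|f_i\|}\Big\}f_if_i^\top\Big\|.
$$

**Lemma 4.2.** *On a fine level, $h\,\mathbb E_{\pi_{h',z'}}Z\le q^{-1/4}$ implies $h\Theta(z')\le1/2$.*

We can now prove the main result.

**Theorem 4.3.** *Assume the model (1.1), with a Gaussian prior and independent noise whose negative log-densities are convex and Lipschitz. Let $\theta>0$ and $k\ge0$. Suppose we are given $N$ as in Section 2 and $\bar\mu$ with $\mu_{k+1}\le\bar\mu\le N$. There is a randomized algorithm that uses at most*
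$$
C_\theta\big[k\log N+N^\theta(1+\bar\mu)\big]
$$
*solves, and whose output law $\widehat\pi(\cdot\mid y)$ satisfies*
$$
\mathbb E_y\big\|\widehat\pi(\cdot\mid y)-\pi(\cdot\mid y)\big\|_{\rm TV}\le\varepsilon.
$$
*The constant $C_\theta$ depends only on $\theta$.*

*Proof.* If $k=0$, take $\mathcal V=\{0\}$. Otherwise, apply randomized subspace iteration to $K^\top$ with $k+3$ Gaussian vectors and $O(\log N)$ power steps. By [16, Theorems 9.2 and 10.6] and Markov's inequality, this gives $\mathcal V$ with $\|KQ\|^2\le4\mu_{k+1}$, except with probability $N^{-2}$. Computing $\mathcal V$ and the restriction of $K$ to it takes $O(k\log N)$ solves. Condition on success, put $\kappa=\max\{1,4\bar\mu\}$, and run $\operatorname{Sample}(0,0)$.

*Cost.* If there are $l_0$ coarse levels, then $q^{l_0}\le\kappa q^3$. The number of calls is therefore at most $C\kappa q^3\log^LN\le N^2$. Each iteration uses $O(N^{2\beta}\log N)\le q$ solves outside its recursive call. The total is at most $C\kappa q^4\log^LN\le C\kappa N^\theta$.

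*Reduction to ideal histories.* Let $e_l(y,z)$ be the total variation error of $\operatorname{Sample}(l,z)$. Couple its loop with the ideal loop until the first discrepancy. This gives
$$
e_l(y,z)\le\operatorname{mix}_l(y,z)+\sum_t\mathbb E\,e_{l+1}(y,z_t)+\sum_t\mathbb E\operatorname{alg}_t.\tag{4.2}
$$
Here $\operatorname{mix}_l$ is the error of the ideal loop, and $\operatorname{alg}_t$ is the error in the law of $z_{t+1}$ caused by the inexact linear solve. The expectations are under the ideal loop.

Unroll (4.2) and average over $y$. Each resulting term is evaluated under a history formed by concatenating initial parts of at most $L$ ideal loops. Such a history has $J_1\le Cq\log N$ and $J_2\le C\log N$. Theorem 2.3 therefore supplies dominating weights with $\mathbb Ew_i^*\le Cq\log^6N$. On a fine level,
$$
\sum_i\mathbb E[hw_i^*]\,f_if_i^\top\preceq Cq^{-1}\log^6N\cdot I\preceq N^{-4\beta}I.\tag{4.3}
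$$
We show that each term contributes at most $N^{-5}$. Throughout, $\alpha$ is a sufficiently large absolute constant.

*Last level and coarse levels.* At level $L$, the target density of $x_\perp$ is that of $\mathcal N(z,h_LQ)$ times the exponential of a concave $\sqrt{m\kappa}$-Lipschitz function. By (2.1), the divergence of the draw from its target is at most $h_Lm\kappa/2\le2N^{-18}$. On a coarse level, (4.1) and Lemma 4.1(a) give the same bound. Pinsker's inequality gives error at most $N^{-9}$ in both cases.

*Mixing on fine levels.* Fix $t$ and extend the history by the exact draw $x\sim\pi_{h',z_t}$. Apply Theorem 2.3 to $\bar w$ at this point. Let $Z^*$ be defined like $Z$, with $w_i^*$ in place of $\bar w_i$. Its summands are independent and have norm at most $\sqrt{\kappa/h'}$. By (3.3) and (4.3), for every fixed $p$,
$$
\|hZ^*\|_{L^p}\le Cq^{-1}\log^6N+C\sqrt{h\kappa q}\,\log N\le Cq^{-1/2}\log N.
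$$
We always have $hZ\le h\kappa/r\le N^4$, and $Z\le Z^*$ outside an event of probability $N^{-\alpha}$. Take conditional expectations given $(y,z_t)$, and apply Markov's inequality with $p$ large. We obtain $h\,\mathbb E[Z\mid y,z_t]\le q^{-1/4}$ except with probability $N^{-40}$.

Let $\delta=\delta(y,z)$ be the conditional probability that $h\Theta(z_t)>1/2$ for some $t<T_l$. Lemma 4.2 and a union bound give $\mathbb E\delta\le N^{-39}$.

Fix $(y,z)$ with $\delta\le1/4$. Let $D_t$ be the divergence from $\nu$ of the law of $z_t$, conditioned on $h\Theta\le1/2$ at all earlier times. If an event $\mathcal E$ has $\rho(\mathcal E)\ge1-\delta$, splitting the entropy over $\mathcal E$ and its complement gives
$$
D_{\rm KL}(\rho(\cdot\mid\mathcal E)\|\nu)\le\frac{D_{\rm KL}(\rho\|\nu)+2\sqrt\delta}{1-\delta},
$$
because the binary entropy of $\delta$ is at most $2\sqrt\delta$. Lemma 4.1(b) then yields
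$$
D_{t+1}\le\tfrac23D_t+\tfrac43\sqrt\delta .
$$
By (4.1), $D_{T_l}\le2N^{-18}+4\sqrt\delta$. Removing the conditioning and using Pinsker's inequality, we get
$$
\operatorname{mix}_l(y,z)\le N^{-9}+3\delta^{1/4}.
$$
This also holds trivially when $\delta>1/4$. Its expectation is at most $N^{-5}$.

*Linear algebra.* By (4.3), Theorem 2.3 and Proposition 3.4, the preconditioner succeeds except with probability $3N^{-\alpha}$. When it succeeds, $t$ conjugate gradient steps compute (2.6) with Euclidean error at most $2^{1-t}\|g\|$.

It remains to bound $g$. In each ideal loop, the bound (4.1) persists by data processing. Thus (2.1) gives $\mathbb E\|K(z_t-z)\|\le N^C$ and $\mathbb E\|K(x-z_t)\|\le N^C$ for the exact draws $x$. Summing over at most $L$ levels bounds $\mathbb E\|Kz\|$ and $\mathbb E\|Kx\|$ by $N^C$. The same bound holds for $\mathbb E\|Kx_{\mathcal V}\|$, by the same comparison with a Gaussian. Also $\mathbb Ew_i\le N^4$, $|a_{ij}|\le N^5$ and $\mathbb E\|y\|\le N$. Markov's inequality gives $\|g\|\le N^C$ except with probability $N^{-10}$.

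Hence $C\log N$ steps reduce the error to $N^{-30}$. The next draw adds Gaussian noise of variance at least $N^{-22}$, so the resulting total variation error is at most $N^{-19}$. Thus $\mathbb E\operatorname{alg}_t\le N^{-5}$.

There are at most $2N^2$ terms in the unrolled sum. Including Lemma 2.1 and the choice of $\mathcal V$, the total error is at most $CN^{-2}\le\varepsilon$. ∎

The count can be polynomially smaller than the dimension of the data-informed subspace.

**Corollary 4.4.** *In the setting of Theorem 4.3, suppose that $\mu_j\le(d/j)^p$ for all $j$, with given $p>0$ and $d\ge1$. Suppose also that $m$, $1/\varepsilon$ and $\mathbb E\|y\|$ are bounded by a fixed power of $d$. For every $\theta>0$, $O(d^{p/(p+1)+\theta})$ solves suffice.*

*Proof.* Take $k=\lceil d^{p/(p+1)}\rceil$ and $\bar\mu=d^{p/(p+1)}$, and rescale the exponent in Theorem 4.3. ∎

When $\mu_j=(d/j)^p$ for $j\le m$ and $m\ge d$, about $d$ eigenvalues exceed one.

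**Remark 4.5.** Suppose that $x^\dagger$ is drawn from the prior. Then each noise law only needs to be within $\varepsilon/m$ in total variation of an admissible one. Run the algorithm for the admissible laws. The two joint laws of $(x^\dagger,y)$ differ by at most $\varepsilon$, so the expected error is at most $3\varepsilon$. This covers the densities proportional to $e^{-|t|^p}$ for all $p\ge1$, with Lipschitz constants $O(\log^{1-1/p}(2m/\varepsilon))$.

## 5 A lower bound for worst-case data

The average over the data in Theorem 4.3 cannot be replaced by a supremum.

**Theorem 5.1.** *There is $c>0$ such that, for every large $m$, there is $n\le m$ with the following property. Take the prior $\mathcal N(0,I_n)$, the misfits $\phi_i(t)=|t|$, and $y=0$. Suppose a randomized algorithm samples the posterior within total variation $1/10$ for every $K\in\mathbb R^{m\times n}$ with $\|K\|\le1$. Then it needs at least $cm^{1/3}$ solves in the worst case.*

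*Proof.* Let $a$ be a large integer constant, and let $n$ be maximal with $9a^2n^3\le m$. Let $X$ be an $n\times n$ standard Gaussian matrix. Form $K$ from $9a^2n^2$ copies of $X/(9an^{3/2})$, padded with zero rows. Then $\|K\|=\|X\|/(3\sqrt n)\le1$ except with probability $e^{-n/2}$. A solve can be simulated by one product with $X$ or $X^\top$.

With $B=a\sqrt nX$, we have $\|Kx\|_1=\|Bx\|_1$. The posterior is therefore the law of $B^{-1}\zeta$, where $\zeta$ has independent standard Laplace entries, reweighted by $e^{-\|x\|^2/2}$. Let $\mathcal E=\{\|x\|\le t\}$ for a small constant $t$. We distinguish two cases.

Suppose $\|B^{-1}\|_F\le t/10$. Markov's inequality gives $\mathbb P(B^{-1}\zeta\in\mathcal E)\ge0.98$. The reweighting is decreasing in $\|x\|$, so $\pi(\mathcal E)\ge0.98$.

Suppose instead that $\sigma_{\min}(B)\le1/3$. Then $\|B^{-1}\zeta\|\ge3|u^\top\zeta|$ for some unit vector $u$. The variable $u^\top\zeta$ is log-concave with variance 2, so its density is at most $2^{-1/2}$. Hence $\mathbb P(\|B^{-1}\zeta\|\le1)\le1/2$. Latała's inequality [17] states that if a log-concave probability measure gives a symmetric convex set $\mathcal C$ mass at most $1/2$, then the mass of $t\mathcal C$ is at most $Ct$ times that of $\mathcal C$, for $0\le t\le1$. It follows that $\pi(\mathcal E)\le e^{1/2}Ct$. Fix $t$ so that this is at most $0.02$.

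The first case is typical when $a$ is large. Indeed, for an independent standard Gaussian vector $\xi$, the norm $\|X^{-1}\xi\|$ has the law of $\|\xi\|/|\xi_0|$, with $\xi_0$ an independent standard normal variable. By the Paley–Zygmund inequality, it exceeds $\|X^{-1}\|_F/2$ with conditional probability at least $3/16$. Thus $\|X^{-1}\|_F/\sqrt n$ is bounded in probability. Fix $a$ so that the first case has probability at least $0.99$. The output $\hat x$ then satisfies $\mathbb P(\hat x\in\mathcal E)\ge0.8$ for large $n$.

Assume that the algorithm makes at most $n/2$ solves. Let $V$ be the span of the vectors multiplied by $X$. Let $U$ contain $XV$ and all vectors multiplied by $X^\top$, and enlarge it to dimension $\lfloor n/2\rfloor$. Reveal $X^\top$ on $U$. By successive Gaussian conditioning, the block $P_{U^\perp}XP_{V^\perp}$ is standard Gaussian given everything revealed. Here $P_U$ denotes the orthogonal projector onto $U$.

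The known subspace $\mathcal W=\ker(P_UX)$ has dimension $\lceil n/2\rceil$. On it, $Xx=P_{U^\perp}XP_{V^\perp}x$. Since $X$ is invertible, $P_{V^\perp}$ is an injective contraction on $\mathcal W$. Restricting the unrevealed block to $P_{V^\perp}\mathcal W$ gives a square standard Gaussian matrix $X'$ of order $\lceil n/2\rceil$. It is independent of $\hat x$, and $\sigma_{\min}(X)\le\sigma_{\min}(X')$.

Edelman's limit law for the least singular value [14] shows that
$$
\mathcal F=\{\sigma_{\min}(X')\le1/(3a\sqrt n)\}
$$
has probability at least some $c_0>0$ for all large $n$. On $\mathcal F$ the second case holds. Independence now gives
$$
0.8\le\mathbb P(\hat x\in\mathcal E)=\mathbb P(\hat x\in\mathcal E\mid\mathcal F)\le0.12+e^{-n/2}/c_0,
$$
which is false for large $n$. ∎

## 6 Conclusion

For a Gaussian prior and independent noise with convex Lipschitz negative log-densities, the number of solves needed for posterior sampling is controlled by the data-informed spectrum, up to subpolynomial factors. This holds on average over the data and fails for worst-case data. The noise keeps the latent weights dominated by independent variables, and such weights give the data-space matrix a block structure that can be learned cheaply.

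The result has limitations. The bound is linear in $\mu_{k+1}$, whereas Krylov methods for Gaussian noise depend on its square root, and we do not know whether that rate is attainable here. The constants grow rapidly as $\theta\to0$, and we make no claim about practical running time. Noise densities with jumps, such as the uniform density, do not receive a subpolynomial bound. Non-Gaussian priors and nonlinear forward maps are not treated.

## Appendix A. Proofs of technical lemmas

**Proof of Lemma 2.1.** Interpolate $\phi_i$ linearly on the grid of step $r$ in $[-N^5,N^5]$, and continue the interpolant affinely. It is convex with slopes in $[-1,1]$. Up to a constant, it therefore equals $c_it+\sum_jb_{ij}|t-a_{ij}|$, with $|c_i|+\sum_jb_{ij}\le1$. Replace each absolute value by $\sqrt{(t-a_{ij})^2+r^2}$. The result differs from $\phi_i$ by at most $2r$ on the interval, apart from that constant.

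By (2.1), both posteriors are within $W_2$-distance $N$ of the prior. Under either of them,
$$
\mathbb E\|Kx\|\le\|K\|_F+N\|K\|\le2N^{3/2}.
$$
We have $\|y\|\le N^3$ except with probability $N^{-2}$. For such data, both posteriors give mass at least $1-2N^{-2}$ to $\{\|v\|\le N^5\}$. On this set their unnormalized densities agree within a factor $e^{\pm2mr}$, and $mr\le N^{-3}$. ∎

**Proof of Lemma 3.2.** Let $\mathfrak d$ be the largest number of linked $j$-sets through one index. Always $\mathfrak d\le N^j$, and $\mathfrak d\le2^\ell$ if all clusters have at most $\ell$ elements. Lemma 3.1, with $\ell$ sufficiently large, gives $\|\mathfrak d\|_{L^p}\le C$.

Color the indices independently and uniformly with $j$ colors. The sum $\sum_TY_T$ is $j^j/j!$ times the average, over colorings, of the sum over sets containing every color. Fix a coloring and call the latter sum $Y^{(0)}$. Let $Y^{(l)}$ be obtained by integrating out the weights of colors $1,\dots,l$.

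Condition on the weights of colors greater than $l$. Then $Y^{(l-1)}$ is a sum of independent positive semidefinite matrices, one for each index of color $l$, and its mean is $Y^{(l)}$. Each summand has norm at most $R$ times the conditional expectation of $\mathfrak d$ given the weights of colors $l,\dots,j$. Inequality (3.3) and Jensen's inequality give
$$
\|Y^{(l-1)}\|_{(p)}\le2\|Y^{(l)}\|_{(p)}+CR\log N .
$$
Iterate over $l$, and use $0\preceq Y^{(j)}\preceq\sum_T\mathbb EY_T$. Minkowski's inequality over the colorings completes the proof. ∎

**Proof of Lemma 4.2.** We first show that a real log-concave variable $X$ with standard deviation $\sigma>0$ satisfies
$$
\mathbb E\frac1s\le C\log N\Big(1+\mathbb E\frac1{s+\sigma}\Big),\qquad s=\sqrt{X^2+r^2}.\tag{A.1}
$$
Put $R^2=\mathbb EX^2$. A log-concave density obeys the standard bound $C\sigma^{-1}\exp(-|t-\mathbb EX|/(C\sigma))$. Considering $\sigma\ge R/2$ and $\sigma<R/2$ separately, we find that the density is at most $C/R$ on $[-R/2,R/2]$. Hence
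$$
\mathbb E\frac1s\le\min\Big\{\frac1r,\ \frac CR\log\Big(2+\frac Rr\Big)\Big\}\le C\log N\Big(1+\frac1{R+r}\Big).
$$
Since $\mathbb E(s+\sigma)\le2(R+r)$, Jensen's inequality proves (A.1).

Now take expectations under $\pi_{h',z'}\propto e^{-V}$, and write $\Theta=\Theta(z')$. For $f_i\ne0$, the residual $v_i$ is log-concave. Let $\sigma_i$ be its standard deviation, and put $u=f_i/\|f_i\|$. Integration by parts and $\tilde\phi_j''\le\bar w_j$ give
$$
\|f_i\|=|\operatorname{Cov}(v_i,\partial_uV)|\le\sigma_i(\mathbb E\,\partial_u^2V)^{1/2}\le\sigma_i(1/h'+\Theta)^{1/2}.
$$
Thus $\sigma_i\ge\sqrt{h'}\|f_i\|/\sqrt{1+h'\Theta}$.

Apply (A.1) to each $v_i-a_{ij}$, and sum with weights $b_{ij}$. This yields
$$
\mathbb E\bar w_i\le C\log N\Big(1+\sqrt{1+h'\Theta}\ \mathbb E\min\Big\{\bar w_i,\frac1{\sqrt{h'}\|f_i\|}\Big\}\Big).
$$
Multiply by $f_if_i^\top$, sum over $i$, and use convexity of the norm:
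$$
\Theta\le C\log N\big(\kappa+\sqrt{1+h'\Theta}\ \mathbb EZ\big).
$$
On a fine level, the hypothesis therefore implies
$$
h\Theta\le C\log N\big(q^{-2}+q^{-1/4}(1+h\Theta)\big).
$$
Since $\Theta\le\kappa/r$ is finite and $q$ is a fixed power of $N$, we conclude that $h\Theta\le1/2$ for large $N$. ∎
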